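# Optimality under small varying action times is undecidable in Markov renewal decision problems with instantaneous actions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a finite Markov renewal decision problem, let the nominally instantaneous actions take a small time which may change from one period to the next. We ask whether one policy, chosen without knowledge of the future action times, is optimal for all sufficiently small such times. This question is shown to be undecidable for gain optimality. For bias optimality, every higher sensitive discount criterion, Blackwell optimality and every fixed interest rate it is $\Sigma^0_2$-hard, so that not even an infinite procedure can always converge to the answer. Optimality is taken among all policies, stationary or not. The results hold for rational data, nominal times 0 and 1, and a bounded number of states. They rest on a theorem about ordinary, fully observed Markov decision problems: it is undecidable whether some policy occupies a given state at some epoch with probability greater than 1/4.

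KEY WORDS & PHRASES: *Markov renewal decision problems, instantaneous actions, hesitation, sensitive discount optimality, value iteration, undecidability.*

## 1. INTRODUCTION

BLACKWELL [4] proved that a finite Markov decision problem has a policy which is optimal for all small interest rates. MILLER and VEINOTT [13] and VEINOTT [19] computed one by optimizing the terms of a Laurent expansion in succession, and DENARDO [7] carried the method over to Markov renewal problems. For recent bounds on how small the interest rate must be, see ALLAMIGEON et al. [2]. WEEDA [20] pointed out that actions modelled as instantaneous do take some time, and asked for an optimal policy which allows "hesitation". He gave all these actions one constant duration $\varepsilon$ and extended the method to an expansion in two variables.

Finitely many constant unknowns lead to questions about real polynomials, which can be hard but are decidable; see JUNGES et al. [10] and ENGELEN et al. [9]. A time too small to be modelled, however, will seldom be known to be constant. This paper takes up Weeda's question when instantaneous actions take time $\varepsilon_t$ in period $t$, and only $0\le\varepsilon_t\le\varepsilon$ is known.

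A small example shows the difference. Each of two actions $a$ and $b$ starts a cycle of three unit periods, numbered 0, 1, 2, which ends with income 1. After $a$ there are two instantaneous actions, both in period 1 or both in period 2, with probability ½ each. After $b$ there is one in period 1 and one in period 2. Constant action times cannot separate $a$ from $b$. With varying times and interest rate $s$, the expected discount factor of the cycle is larger under $a$ by
$$\tfrac12e^{-3s}\,(e^{-s\varepsilon_1}-e^{-s\varepsilon_2})^2\ \ge 0 .$$
So always taking $a$ is optimal whatever the action times are. Always taking $b$ is not even bias optimal: if $\varepsilon_1=\varepsilon$ and $\varepsilon_2=0$ in every cycle, its loss tends to $\varepsilon^2/(2(3+\varepsilon)^2)$ as $s\downarrow0$.

We show that no algorithm decides in general whether a policy allowing hesitation exists, at any level of the sensitive discount hierarchy. Section 4 treats gain optimality. Section 5 treats the other criteria, with only two stationary policies. For these criteria it also excludes every effective procedure whose tentative answers are eventually correct. In particular, no sequence of computable sets of policies, narrowed step by step as in [7], [19] and [20], can have the desired policies as its limit.

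The main step, in section 3, concerns the following problem. Given a finite Markov decision problem, does some policy occupy a given state at some epoch with probability above a given threshold? The closest earlier results are these.

- Without control, the problem is at least as hard as the positivity problem for linear recurrences (AKSHAY et al. [1]). On the long-standing question whether positivity is decidable, see OUAKNINE and WORRELL [16].
- It is undecidable for a controller who cannot observe the state (PAZ [17]; see also MADANI et al. [12]). With full observation, KORTHIKANTI et al. [11] proved undecidability for specifications on the whole sequence of state distributions.
- The variant asking for probability one is PSPACE-complete (DOYEN et al. [8]).
- For a horizon given in binary, finding an optimal first action is EXPTIME-complete (BALAJI et al. [3]). There, subtraction is simulated by carrying a common offset, and two optimal values are compared.

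We prove undecidability with full observation and a single comparison with a constant. To our knowledge this is new. The coding of a machine by a sequence of integers is due to CONWAY [5]. The new device is a polynomial, updated by monotone convex operations only, which touches zero exactly at these integers.

## 2. THE MODEL AND PRELIMINARIES

There is a finite set of states, each with a finite set of actions. An action has rational transition probabilities and a rational income, received on its completion. It is either a *unit action*, which takes time 1, or an *instantaneous action*. This is a special Markov renewal decision problem, so our lower bounds apply to every wider class. As in [20] we exclude infinitely many actions in zero time.

**2.1. ASSUMPTION.** Under every stationary policy, each ergodic set contains a state in which a unit action is taken.

*Period* $t$, $t=0,1,\dots$, consists of the $(t+1)$-th unit action and the instantaneous actions immediately preceding it.

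**2.2. DEFINITION.** An *$\varepsilon$-sequence* is a sequence $\mathbf e=(\varepsilon_0,\varepsilon_1,\dots)$ in $[0,\varepsilon]$. Under $\mathbf e$, each instantaneous action in period $t$ takes time $\varepsilon_t$.

A *policy* chooses actions, possibly at random, using the states and actions so far and the action times of earlier periods. Let $v_\pi(s,\mathbf e)$ be the vector of expected incomes of policy $\pi$, discounted at rate $s>0$ and indexed by the initial state. Put $v^*=\sup_\pi v_\pi$ and $\beta=e^{-s}$.

**2.3. DEFINITION.** For a given $\mathbf e$, a policy $\pi$ is *$s$-optimal* if $v_\pi(s,\mathbf e)=v^*(s,\mathbf e)$. It is *Blackwell optimal* if it is $s$-optimal for all small $s$. It is *$n$-discount optimal* if
$$\liminf_{s\downarrow0}\ s^{-n}\,[v_\pi(s,\mathbf e)-v_{\pi'}(s,\mathbf e)]\ge0\qquad\text{for every policy }\pi' .$$
The cases $n=-1$ and $n=0$ are *gain* and *bias* optimality.

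**2.4. DEFINITION.** A policy *allows hesitation* for one of these criteria if there is an $\varepsilon>0$ such that it satisfies the criterion for every $\varepsilon$-sequence.

For fixed $s$ and $\mathbf e$, take the pair (state, period) as the state. By assumption 2.1 the expected number of instantaneous actions in a period is bounded, and the usual discounted theory applies (cf. DENARDO [6]). The optimal values satisfy the optimality equation. The difference $v^*-v_\pi$ is the expected discounted sum of the amounts by which the actions of $\pi$ fall short of the maximum in that equation.

A set is in $\Sigma^0_2$ if it has the form $\{x:\exists y\,\forall z\ R(x,y,z)\}$ with $R$ decidable. Hardness refers to computable many-one reductions. By the limit lemma, the indicator of a $\Sigma^0_2$-hard set is not the pointwise limit of a computable sequence of guesses (SOARE [18]).

**2.5. THEOREM** (cf. MINSKY [14], SOARE [18]). *There is a deterministic two-counter machine which never stops and has a marked control state, with the following properties. Given the initial counter values, it is undecidable whether the marked state is ever visited, and it is $\Sigma^0_2$-complete whether it is visited only finitely often.*

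Indeed, let the machine enumerate the recursively enumerable set coded by its input, and pass through the marked state once for each new element. We fix this machine throughout.

**2.6. LEMMA** (CONWAY [5]). *There are integers $p,M$ and functions $q:\mathbb N\to\mathbb Q\cap[2,M]$ and $\chi:\mathbb N\to\{0,1\}$ of period $p$ with the following property. From the input of the machine one can compute a positive integer $T_0$ such that all the numbers*
$$T_{k+1}=q(T_k)\,T_k,\qquad k=0,1,\dots,$$
*are integers, and $\chi(T_k)=1$ if and only if the machine is in the marked state after $k$ steps.*

PROOF. Give each control state $l$ its own prime $p_l>5$. Represent state $l$ with counters $a,b$ by any number $p_l2^a3^b5^c$. Its residue modulo $p=6\prod_l p_l$ determines $l$ and which counters are zero. One step of the machine is therefore a multiplication by a positive rational number depending only on this residue. Multiply all these numbers by a power of 5 to make them at least 2, and put $q=2$ on unused residues. Let $\chi$ indicate divisibility by the prime of the marked state. □

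## 3. A COUNTER MACHINE INSIDE VALUE ITERATION

Value iteration can take maxima and non-negative linear combinations, but it cannot subtract or take minima. We use the iteration number itself as the memory of the machine. At iteration $T_k$ a polynomial is stored which next touches zero at iteration $T_{k+1}$. It is shaped so that a maximum replaces it by its successor at that iteration and at no other.

Write $[x^j]A$ for the coefficient of $x^j$ in the polynomial $A$. Write $A\preceq B$ if $[x^j]A\le[x^j]B$ for all $j$.

Each non-leading coefficient of $(x+M)x^{2M}$ is strictly smaller than the corresponding one of $(x+\frac12)^{2M+1}$. Hence $(x+M)(x+\eta)^{2M}\preceq(x+\frac12)^{2M+1}$ for some rational $\eta\in(0,1)$. Put $m=4M$. Squaring and rescaling give
$$(x+Mn)^2(x+\eta n)^m\preceq(x+n/2)^{m+2}\qquad\text{for }n>0. \tag{3.1}$$
Let $D=m+4$ and $G=2^{D+3}M^{2D}\eta^{-m}$, and put
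$$N_n(x)=-x^2\,\big(x-(q(n)-1)n\big)^2\,(x+\eta n)^m .$$
Define polynomials $A_n$ of degree at most $D$ as follows. Start with $A_{T_0}=N_{T_0}$. For $n>T_0$ put $B_n(x)=A_{n-1}(x+1)$ and
$$[x^j]A_n=\begin{cases}[x^j]B_n,& j=0,1,\\[2pt] \max\big\{[x^j]B_n,\ \ [x^j]N_n+G\,B_n(0)\big\},&2\le j\le D.\end{cases} \tag{3.2}$$

**3.1. LEMMA.** *For $T_k\le n<T_{k+1}$ we have $A_n(x)=N_{T_k}(x+n-T_k)$. Moreover $A_n(0)=0$ if $n=T_k$, and $GA_n(0)\le-2$ if $T_k<n<T_{k+1}$.*

PROOF. We use induction on $n$; the case $n=T_0$ holds by definition. Let $T_k<n\le T_{k+1}$. By the induction hypothesis,
$$-B_n(x)=(x+n-T_k)^2\,(x+n-T_{k+1})^2\,(x+n-T_k+\eta T_k)^m . \tag{3.3}$$

Suppose first that $n<T_{k+1}$. The positive integers $n-T_k$ and $T_{k+1}-n$ have sum at least $T_k$, so their product is at least $T_k/2$. Also $T_k\ge n/M$. Hence
$$-GB_n(0)\ \ge\ \tfrac14G\eta^m(n/M)^{D-2}\ \ge\ 2^{D+1}(Mn)^{D-2}. \tag{3.4}$$
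Both $B_n$ and $N_n$ have leading coefficient $-1$, and all their roots have modulus at most $Mn$. For $j\ge2$ their coefficients of $x^j$ therefore have modulus at most $2^D(Mn)^{D-2}$. By (3.4) the first entry attains each maximum in (3.2). Thus $A_n=B_n$, and $GA_n(0)\le-2$.

Now let $n=T_{k+1}$. Then $B_n$, like $N_n$, is divisible by $x^2$. In particular $B_n(0)=0$. Since $n-T_k\ge n/2$, (3.3) and (3.1) give
$$-B_n\ \succeq\ x^2(x+n/2)^{m+2}\ \succeq\ x^2(x+Mn)^2(x+\eta n)^m\ \succeq\ -N_n .$$
So the second entry attains each maximum in (3.2), and $A_n=N_n$. □

**3.2. THEOREM.** *There are a finite set $S$, states $o,\partial\in S$, an integer $\Lambda\ge1$, and rational stochastic matrices $P^1,P^2$ on $S$ with $\partial$ absorbing, for which the following holds. From the input of the machine one can compute a rational $C>0$ and a rational vector $\varphi_0\in[-1,1]^S$ with $\varphi_0(\partial)=0$, such that the iterates*
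$$\varphi_{t+1}=\max\{P^1\varphi_t,\ P^2\varphi_t\}\qquad\text{(componentwise)}$$
*satisfy*

(i) *$\varphi_t(o)=1/(C\Lambda^t)$ if $t=T_k-T_0+1$ for some $k$ with $\chi(T_k)=1$;*

(ii) *$\varphi_t(o)<0$ for all other $t\ge0$.*

PROOF. For $n\ge T_0$ let $u(n)$ be the vector with the following coordinates:

(a) the numbers $n^l\,1\{n\equiv r \bmod p\}$ and their negatives, for $0\le l\le D$ and $0\le r<p$;

(b) the coefficients of $A_n$;

(c) a coordinate $u_o$, with $u_o(T_0)=-1$ and $u_o(n+1)=GA_n(0)+2\chi(n)-1$.

By lemma 3.1, $u_o(n+1)=1$ if $n=T_k$ for some $k$ with $\chi(T_k)=1$. Otherwise $u_o(n+1)\le-1$.

The coordinates (a) at $n+1$, the coefficients of $N_{n+1}$ and the number $2\chi(n)-1$ are polynomials in $n$ of degree at most $D$ with $p$-periodic rational coefficients. Since (a) contains both signs, each of them is a non-negative combination of the coordinates (a) at $n$. Furthermore
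$$[x^j]B_{n+1}=\sum_{l\ge j}\binom lj[x^l]A_n .$$
It follows that every coordinate of $u(n+1)$ is the maximum of two, possibly equal, linear forms in $u(n)$ with non-negative rational coefficients. These forms depend neither on $n$ nor on the input.

Let $\Lambda$ bound the sum of the coefficients of each form. Divide the forms by $\Lambda$, and assign the missing mass to a new absorbing state $\partial$. This gives $P^1$ and $P^2$. Take $C=\|u(T_0)\|_\infty$ and $\varphi_0=u(T_0)/C$, extended by $\varphi_0(\partial)=0$. By induction $\varphi_t(\partial)=0$, and $\varphi_t=u(T_0+t)/(C\Lambda^t)$ on the other states. □

**3.3. COROLLARY.** *Let a finite discrete-time Markov decision problem with rational transition probabilities, an initial state and a target state $j^*$ be given. It is undecidable whether*
$$\mathbb P_\pi\{X_t=j^*\}>\tfrac14\qquad\text{for some policy }\pi\text{ and some }t .$$
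*This holds for a fixed number of states and two actions per state, and also with $\ge$ in place of $>$.*

PROOF. Add $j^*$ to $S$ and start in $o$. Under action $k$ in $i\in S$, move to $j^*$ with probability $(1+\varphi_0(i))/4$, to $\partial$ with probability $(1-\varphi_0(i))/4$, and according to $P^k$ with probability ½. Give $j^*$ the same transitions as $\partial$. Backward induction yields
$$\max_\pi\mathbb P_\pi\{X_{t+1}=j^*\}=\tfrac14\big(1+2^{-t}\varphi_t(o)\big).$$
Now apply theorems 3.2 and 2.5. □

## 4. THE UNDECIDABILITY OF GAIN OPTIMALITY UNDER HESITATION

**4.1. THEOREM.** *From the input of the machine one can compute a decision problem and a stationary policy $f$ with the following properties. The number of states is fixed, and every unit action leads to one common state with probability ½.*

(i) *If the marked state is never visited, then $f$ is gain optimal for every bounded sequence of action times.*

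(ii) *Otherwise no policy allows hesitation for gain optimality.*

*Hence, for gain optimality, it is undecidable whether a policy allowing hesitation exists, and also whether a given stationary policy allows hesitation.*

PROOF. The states are a new state 0, the states $j\in S$, and a copy $j'$ of each $j\in S$. In $j'$ the only action is instantaneous, has income 0 and leads to $j$. To *enter* $j$ means to move to $j'$ with probability $(1-\varphi_0(j))/2$, and directly to $j$ otherwise.

All other actions are unit actions with income 1, and lead to 0 with probability ½. With the remaining probability ½ they act as follows.

- In $i\in S$, action $k\in\{1,2\}$ enters a state drawn from row $i$ of $P^k$.
- In 0, the action *rest* enters $\partial$ and the action *test* enters $o$.

Let $f$ be any stationary policy which rests in 0.

Let $X_t$ be the state in which the unit action of period $t$ is taken, and $\mathcal H_t$ the history up to the arrival there. Let $I_t\in\{0,1\}$ be the number of instantaneous actions in period $t$. Then
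$$v_\pi(s,\mathbf e)=\sum_{t\ge0}\beta^{t+1}\,\mathbb E_\pi e^{-sZ_t},\qquad Z_t=\sum_{u\le t}\varepsilon_uI_u . \tag{4.1}$$
Put $\varphi_0(0)=0$. For every policy and $u<t$,
$$\mathbb E[I_t\mid\mathcal H_u]=\tfrac14-\tfrac12\,\mathbb E[\varphi_0(X_t)\mid\mathcal H_u]. \tag{4.2}$$

Split the last expectation according to the last visit to 0 in periods $u,\dots,t$. The probability of no visit is at most $2^{u-t}$. A last visit in period $t$, or one at which the policy rests, contributes zero. Given a test in period $t-1-l$, the paths with no later visit contribute at most $2^{-l-1}\varphi_l(o)$, by backward induction. Equality holds if the maximizing actions for horizon $t$ are used in $S$. Therefore
$$\mathbb E[\varphi_0(X_t)\mid\mathcal H_u]\le2^{u-t}+\sum_{l=0}^{t-u-1}2^{-l-1}\varphi_l(o)\;\mathbb P\{\text{test in period }t-1-l\mid\mathcal H_u\}. \tag{4.3}$$

(i) Here $\varphi_l(o)<0$ for all $l$. Fix an $\varepsilon$-sequence and an initial state, and put $m_t=\frac14\sum_{u\le t}\varepsilon_u$. Let $L\ge1$. By (4.2) and (4.3), every policy satisfies
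$$\mathbb E[I_t\mid\mathcal H_{t-L}]\ge\tfrac14-2^{-L}\qquad\text{for }t\ge L.$$
Under $f$ the left side is also at most $\frac14+2^{-L}$.

The variables $I_t-\mathbb E[I_t\mid\mathcal H_{t-L}]$ have mean zero, are bounded by 1, and are uncorrelated at distance $L$ or more. Hence
$$\mathbb E_\pi(m_t-Z_t)^+\le\varepsilon\big(L+t2^{-L}+\sqrt{2Lt}\,\big).$$
Since $L$ is arbitrary, the left side is $o(t)$. In the same way $\mathbb E_f(Z_t-m_t)^+=o(t)$. The function $e^{-y}$ is decreasing and 1-Lipschitz for $y\ge0$, so (4.1) gives
$$v_\pi-v_f\le s\sum_t\beta^{t+1}\big[\mathbb E_\pi(m_t-Z_t)^++\mathbb E_f(Z_t-m_t)^+\big]=o(1/s).$$
Thus $f$ is gain optimal.

(ii) Now $\varphi_L(o)>0$ for some $L\ge1$, while $\varphi_0(o)<0$. Put
$$g=\sum_{l\ge0}2^{-l-2}\varphi_l(o)^+,\qquad\delta=\min\{\,|\varphi_0(o)|/8,\ 2^{-L-3}\varphi_L(o)\,\}.$$
Choose an integer $B>L+1$ with $2^{-B}+2^{1+L-B}\le\delta/2$. Let a policy $\pi$ and $\varepsilon>0$ be given. We may assume $\varepsilon<\delta/(4B)$. Start in state 0.

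Define periods $t_1<t_2<\dots$ successively. If $\pi$ tests in period $kB$ with probability at least ¼, put $t_k=kB+1$. Otherwise put $t_k=kB+1+L$. Let the action time be $\varepsilon$ in these periods and zero in all others. The definition is not circular, because $\pi$ sees only earlier action times.

In every period $t\ge1$ we have $\mathbb P\{X_t=0\}=\frac12$. Take expectations in (4.3) with $u=1$ and $t=t_k$. Each term of the sum is at most the corresponding term of $g$. By the choice of $t_k$, the term $l=0$ or the term $l=L$ is smaller by at least $\delta$. So
$$\mathbb E_\pi\varphi_0(X_{t_k})\le g-\delta+2^{-B}.$$

Put $t_0=1$ and define a competitor $\pi'$ as follows. In a period $u$ with $t_{k-1}\le u<t_k$, it tests in state 0 if and only if $\varphi_{t_k-1-u}(o)>0$. In $S$ it uses the maximizing actions for horizon $t_k$. Its action in period 0 is arbitrary. Since $t_k-t_{k-1}\ge B-L$, the decomposition leading to (4.3) gives
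$$\mathbb E_{\pi'}\varphi_0(X_{t_k})\ge g-2^{1+L-B}.$$

By (4.2), $\mathbb E_\pi I_{t_k}-\mathbb E_{\pi'}I_{t_k}\ge\delta/4$ for every $k\ge1$. Hence
$$\mathbb E_\pi Z_t-\mathbb E_{\pi'}Z_t\ge\frac{\varepsilon\delta t}{4B}-O(1).$$
Apply $1-y\le e^{-y}\le1-y+y^2/2$ and $Z_t\le\varepsilon t$ in (4.1). Since $s^2\sum_t t\beta^t\to1$ and $s^3\sum_t t^2\beta^t\to2$, we obtain
$$\liminf_{s\downarrow0}s\,(v_{\pi'}-v_\pi)\ge\frac{\varepsilon\delta}{4B}-\varepsilon^2>0 .$$
So $\pi$ is not gain optimal for this $\varepsilon$-sequence. □

## 5. THE DISCOUNT AND SENSITIVE DISCOUNT CRITERIA

In section 4 the value iteration was carried out by the competing policy. From bias optimality upward, products of two action times matter, as in the example of section 1. We use them to make the action times themselves carry out the iteration. Encoding constraints in a quadratic form on the non-negative orthant is familiar from the finite-dimensional hardness results of MURTY and KABADI [15].

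**5.1. THEOREM.** *From the input of the machine one can compute a decision problem with the following properties. The number of states is bounded independently of the input. One state 0, reached from every state, has two actions $a$ and $b$. All other states have one action. Let $f$ be the policy which always takes $a$.*

(i) *If the marked state is visited finitely often, then for every $s_0>0$ there is an $\varepsilon>0$ such that $f$ is $s$-optimal for all $s\le s_0$ and all $\varepsilon$-sequences.*

(ii) *If it is visited infinitely often, then no policy allows hesitation for bias optimality, and for no $s>0$ does any policy allow hesitation for $s$-optimality.*

PROOF. We first construct the problem and compute the advantage of $a$ over $b$. Then we prove (i) and (ii).

*The construction.* Let $\Phi y=\max\{P^1y,P^2y\}$. This map is positively homogeneous and non-expansive in the maximum norm. The vectors $W_t=(1+\varphi_t)/2\in[0,1]^S$ satisfy
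$$W_{t+1}=\Phi W_t,\qquad W_t(o)-W_t(\partial)=\varphi_t(o)/2 .$$
Put $\mu=1/(2\Lambda)$ and $d=3|S|+2$.

Consider a decision in state 0 in period $\tau$, and write $x_u=1-e^{-s\varepsilon_u}$. Cut the sequence $x_{\tau+1},x_{\tau+2},\dots$ into blocks of length $d$, numbered $t=0,1,\dots$. Name the entries of block $t$
$$z_t,\ c_t\in[0,1],\qquad y_t,\ w^1_t,\ w^2_t\in[0,1]^S .$$
Put $h_t=y_t(o)-y_t(\partial)$, and define the non-negative quantities
$$E_*=\sum_{j\in S}\big(y_0(j)-z_0W_0(j)\big)^2,$$
$$E_t=\sum_{j\in S}\Big[\,w_t^1(j)\,w_t^2(j)+\sum_{k=1}^2\big(y_{t+1}(j)-(P^ky_t)(j)-w_t^k(j)\big)^2\Big].$$
Now expand
$$96E_*+\sum_{t\ge0}\Big[96\cdot2^{-t}E_t+4^{-t}(c_t^2-2c_th_t)+2(\mu/4)^tc_t\Big].$$
The result is a sum of boundedly many *terms* $\sum_t\alpha\rho^t\,\mathfrak m_t$. Here $\alpha\ne0$ is rational and $\rho\in\{0,\frac12,\frac14,\frac\mu4\}$, with $0^0=1$. In one term $\mathfrak m_t=c_t$. In every other term, $\mathfrak m_t$ is the product of the entries at two fixed, possibly equal, positions in the pair of blocks $t,t+1$.

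Both $a$ and $b$ are unit actions which start the following excursion.

1. Select a term with probability proportional to $|\alpha|/(1-\rho)$, and toss a fair coin $\omega\in\{0,1\}$. Put $\omega'=\omega$ if the action is $a$ and $\alpha>0$, or if it is $b$ and $\alpha<0$. Otherwise put $\omega'=1-\omega$.
2. Pass through whole blocks of $d$ unit actions, leaving this step with probability $1-\rho$ before each block. Thus $t$ blocks are passed with probability $(1-\rho)\rho^t$.
3. Pass through two more blocks. If $\omega=1$, insert an instantaneous action in the period belonging to the first factor of $\mathfrak m_t$. If there is a second factor and $\omega'=1$, insert one in the period belonging to that factor.
4. On completion of the last unit action, receive income 1 and return to state 0. For the linear term this income is $2-\omega'$ instead.

There are no other incomes. A state need only record the term, the coins, the step and the position within at most two blocks. So the number of states is bounded.

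An excursion with $t$ blocks in step 2 has $\ell_t=1+d(t+2)$ periods. Put $b_t=\beta^{\ell_t}$. Let $U_t$ be 1 plus the optimal value in state 0 in period $\tau+\ell_t$. Given the term, the coins and $t$, the excursion followed by an optimal continuation is worth
$$b_t(1-\omega x)(1-\omega'x')U_t\qquad\text{or}\qquad b_t(1-\omega c_t)(U_t+1-\omega'),$$
according as $\mathfrak m_t=xx'$ or $\mathfrak m_t=c_t$. Each coin is fair under both actions, while $\mathbb E\,\omega\omega'$ is ½ for equal coins and 0 for opposite coins. Hence, in the optimality equation, $a$ exceeds $b$ by
$$\Delta=\gamma\Big\{96\,b_0U_0E_*+\sum_{t\ge0}b_tU_t\Big[96\cdot2^{-t}E_t+4^{-t}\Big(c_t^2-2c_t\big(h_t-\mu^t/U_t\big)\Big)\Big]\Big\}, \tag{5.1}$$
where $\gamma>0$ does not depend on $s$, $\tau$ or $\mathbf e$.

We also need bounds on $U_t$. The number of periods in an excursion has the same law under both actions. It has finite mean and takes the coprime values $1+2d$ and $1+3d$. Starting from 0, the probability $r_\tau$ of being in 0 in period $\tau$ is therefore the same for all policies. By the renewal theorem, $r_\tau\to r>0$. Put $R(s)=\sum_{\tau\ge1}r_\tau e^{-s\tau}$. Then $R(s)\le1/s$, and $sR(s)$ extends to a positive continuous function on $[0,\infty)$ with value $r$ at 0.

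An excursion has income 1 or 2 and contains at most two instantaneous actions. So in every period the optimal value in state 0 lies between $R((1+2\varepsilon)s)$ and $2R(s)$. Given $s_0$, it follows for all sufficiently small $\varepsilon$ that
$$\tfrac23\,(1+R(s))\le U_t\le2\,(1+R(s)) \tag{5.2}$$
for all $s\le s_0$, all $\tau$ and $t$, and all $\varepsilon$-sequences.

*Proof of* (i). Only finitely many $\varphi_t(o)$ are positive. So we can choose $\varepsilon$ such that (5.2) holds and $\varepsilon(1+s_0)\varphi_t(o)\le\mu^t$ for all $t$. Since $z_0\le s\varepsilon$ and $U_t\le2(1+1/s)$, this gives
$$z_0\,\varphi_t(o)/2\le\mu^t/U_t . \tag{5.3}$$

Write $\sigma^k=y_{t+1}-P^ky_t-w_t^k$. Then $y_{t+1}-\Phi y_t=\min_k(w_t^k+\sigma^k)$. In each coordinate,
$$0\le\min_kw_t^k\le\sqrt{w_t^1w_t^2}\le\sqrt{E_t},\qquad|\sigma^k|\le\sqrt{E_t}.$$
Hence $\|y_{t+1}-\Phi y_t\|_\infty\le2\sqrt{E_t}$. By homogeneity and non-expansiveness,
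$$\|y_t-z_0W_t\|_\infty\le\sqrt{E_*}+2\sum_{u<t}\sqrt{E_u}.$$
Together with (5.3) this yields
$$h_t-\mu^t/U_t\le4\Big(\sqrt{E_*}+\sum_{u<t}\sqrt{E_u}\Big).$$
For $c\ge0$ we have $c^2-2ch\ge-(h^+)^2$. The Cauchy–Schwarz inequality therefore gives
$$c_t^2-2c_t(h_t-\mu^t/U_t)\ge-16(t+1)\Big(E_*+\sum_{u<t}E_u\Big).$$

Multiply this by $4^{-t}b_tU_t$ and sum over $t$. By (5.2), $b_tU_t\le3b_uU_u$ for $u\le t$. Also $\sum_{t\ge u}(t+1)4^{-t}\le2\cdot2^{-u}$. So the sum is at least
$$-96\Big(b_0U_0E_*+\sum_{u\ge0}2^{-u}b_uU_uE_u\Big).$$
By (5.1), $\Delta\ge0$ in every period. Thus $f$ is $s$-optimal.

*Proof of* (ii). By theorem 3.2 there are infinitely many $t$ with $\varphi_t(o)/\mu^t=2^t/C$. For such a $t$ define two patterns $\xi^+$ and $\xi^-$. They are sequences in $[0,1]$ with entries named as above, and entries not mentioned are zero.

- In $\xi^+$, put $c_0=1$.
- In $\xi^-$, put $z_0=1$ and $c_t=\varphi_t(o)/2$. For all $u$ and $k$, put $y_u=W_u$ and $w_u^k=W_{u+1}-P^kW_u$.

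If $(x_{\tau+1},x_{\tau+2},\dots)=\theta\xi^\pm$ with $\theta>0$, then $E_*$ and all $E_u$ vanish. So (5.1) becomes, respectively,
$$\Delta^+=\gamma b_0(U_0\theta^2+2\theta),\qquad\Delta^-=\gamma b_t4^{-t}\theta\varphi_t(o)\Big(\mu^t-\tfrac14U_t\theta\varphi_t(o)\Big). \tag{5.4}$$

First fix $s$ and $\varepsilon$, and take $\tau=0$ and $\theta=1-e^{-s\varepsilon}$. Both $\theta\xi^+$ and $\theta\xi^-$ arise from $\varepsilon$-sequences. Since $U_t\ge1$, a large $t$ gives $\Delta^-<0<\Delta^+$. Any policy, started in 0, begins with one of the two actions with positive probability. For one of the two sequences that action is strictly worse than the other. So no policy allows hesitation for $s$-optimality.

For bias optimality, let a policy $\pi$ and $\varepsilon>0$ be given. We may assume that $\varepsilon\le\frac12$ and that (5.2) holds with $s_0=1$. For small $s$ we then have $r/2\le sU_u\le4$ for all $u$. Choose the $t$ in $\xi^-$ so that $\mu^t<r\varepsilon\varphi_t(o)/16$.

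Regard the $U_u$ as arbitrary numbers within these bounds. Then (5.1) is a polynomial in the $x_u$ with geometrically decreasing coefficients. The quadratic coefficients are $O(1/s)$, the linear ones are $O(1)$, and $x_u=s\varepsilon_u+O(s^2)$. Uniformly in $\tau$ and in the $\varepsilon$-sequence, we therefore have three estimates:

- $|\Delta|=O(s)$;
- replacing every $x_u$ by $s\varepsilon_u$ changes $\Delta$ by $O(s^2)$;
- changing the action times after period $\tau+B$ changes this polynomial by at most $\kappa_Bs$, where $\kappa_B\to0$ as $B\to\infty$.

Combine these with (5.4) for $\theta=s\varepsilon$. We obtain an integer $B$ and numbers $\delta,s_1>0$ with the following property. If the action times in periods $\tau+1,\dots,\tau+B$ are the first $B$ entries of $\varepsilon\xi^+$, then $\Delta\ge\delta s$ for all $s\le s_1$. If they are the first $B$ entries of $\varepsilon\xi^-$, then $\Delta\le-\delta s$ for all $s\le s_1$.

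Start in state 0, put $\varepsilon_0=0$, and construct $\mathbf e$ successively for $k=0,1,\dots$. In period $kB$, the policy $\pi$ takes one of the actions $a,b$ with probability at least $r_{kB}/2$. Fill periods $kB+1,\dots,kB+B$ with the pattern which makes that action the worse one. Period $kB$ begins no later than time $2kB$. Hence
$$\liminf_{s\downarrow0}\,(v^*-v_\pi)\ \ge\ \lim_{s\downarrow0}\ \tfrac12\delta s\sum_{k\ge0}r_{kB}\,e^{-2skB}=\frac{\delta r}{4B}>0 . \tag{5.5}$$

It remains to find a competitor which does not depend on $s$. Choose interest rates $\lambda_j\downarrow0$ and integers $0=\tau_0<\tau_1<\dots$ with $\lambda_j\tau_{j-1}\to0$ and $\lambda_j\tau_j\to\infty$. In the periods $\tau_{j-1}\le\tau<\tau_j$, let $\pi'$ take an action which is optimal for $\mathbf e$ and the rate $\lambda_j$. Since $|\Delta|=O(s)$,
$$v^*(\lambda_j,\mathbf e)-v_{\pi'}(\lambda_j,\mathbf e)=O\Big(\lambda_j\tau_{j-1}+\lambda_j\sum_{\tau\ge\tau_j}e^{-\lambda_j\tau}\Big)\to0 .$$
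With (5.5) this gives $\liminf_{s\downarrow0}(v_\pi-v_{\pi'})<0$. So $\pi$ is not bias optimal for $\mathbf e$. □

**5.2. COROLLARY.** *Take as criterion $n$-discount optimality for any $n\ge0$, Blackwell optimality, or $s$-optimality for any fixed $s>0$. It is $\Sigma^0_2$-hard to decide whether a policy allowing hesitation exists, and also whether a given stationary policy allows hesitation. Consequently no computable sequence of tentative answers converges to the correct answer on every instance. For $s$-optimality with $e^{-s}$ rational, both problems are $\Sigma^0_2$-complete.*

PROOF. Blackwell optimality implies $n$-discount optimality, which for $n\ge0$ implies bias optimality. Hardness therefore follows from theorems 5.1 and 2.5. The statement on convergence follows from the limit lemma.

For the upper bound, suppose that $\pi$ is $s$-optimal for all $\varepsilon$-sequences. For each state $i$, let $f(i)$ be an action which $\pi$, started in $i$, takes first with positive probability. This action attains the maximum in the optimality equation in period 0, for every $\varepsilon$-sequence. A shifted $\varepsilon$-sequence is again an $\varepsilon$-sequence, so it attains the maximum in every period. Thus the stationary policy $f$ also allows hesitation.

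The values are continuous under pointwise convergence of the sequence $x_t=1-e^{-s\varepsilon_t}$. Hence a stationary $f$ allows hesitation if and only if there is a rational $\bar x\in(0,1)$ such that $f$ is $s$-optimal for every finitely supported rational sequence $(x_t)$ in $[0,\bar x]$. For each such sequence, this is a question about a finite discounted problem with rational data, and so it is decidable. The condition therefore has the form required for $\Sigma^0_2$. □

**5.3. REMARK.** In [20] only stationary policies are compared. For $n\ge1$, for Blackwell optimality and for fixed $s$, the hardness in corollary 5.2 holds under that convention too. Delete $b$ from state 0, and add a new state, never re-entered, which offers both $a$ and $b$. There the values of the two stationary policies differ by exactly the quantity $\Delta$ of (5.1). In case (i), $\Delta\ge0$. In case (ii), the two patterns give $\Delta$ both signs at any fixed $s$, and give $\Delta\ge\delta s$ and $\Delta\le-\delta s$ for small $s$. So neither policy is $s$-optimal, or 1-discount optimal, for both patterns. Our proofs for gain and bias optimality do use non-stationary competitors.

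## 6. REFERENCES

[1] AKSHAY, S., ANTONOPOULOS, T., OUAKNINE, J. and WORRELL, J., *Reachability problems for Markov chains*, Inform. Process. Lett. 115, p. 155–158 (2015).

[2] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R., *Sharper bounds on the thresholds for sensitive and Blackwell optimality*, arXiv:2610.10295 (2026).

[3] BALAJI, N., KIEFER, S., NOVOTNÝ, P., PÉREZ, G.A. and SHIRMOHAMMADI, M., *On the complexity of value iteration*, Proc. ICALP (2019).

[4] BLACKWELL, D., *Discrete dynamic programming*, Ann. Math. Statist. 33, p. 719–726 (1962).

[5] CONWAY, J.H., *Unpredictable iterations*, Proc. Number Theory Conference, Boulder, p. 49–52 (1972).

[6] DENARDO, E.V., *Contraction mappings in the theory underlying dynamic programming*, SIAM Review 9, p. 165–177 (1967).

[7] DENARDO, E.V., *Markov renewal programs with small interest rates*, Ann. Math. Statist. 42, p. 477–496 (1971).

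[8] DOYEN, L., MASSART, T. and SHIRMOHAMMADI, M., *The complexity of synchronizing Markov decision processes*, J. Comput. System Sci. 100, p. 96–129 (2019).

[9] ENGELEN, K., JUNGES, S., PÉREZ, G.A. and SUILEN, M., *Adaptive policy portfolios for robust Markov decision processes*, arXiv:2608.17929 (2026).

[10] JUNGES, S., KATOEN, J.-P., PÉREZ, G.A. and WINKLER, T., *The complexity of reachability in parametric Markov decision processes*, J. Comput. System Sci. 119, p. 183–210 (2021).

[11] KORTHIKANTI, V.A., VISWANATHAN, M., AGHA, G. and KWON, Y., *Reasoning about MDPs as transformers of probability distributions*, Proc. QEST (2010).

[12] MADANI, O., HANKS, S. and CONDON, A., *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence 147, p. 5–34 (2003).

[13] MILLER, B.L. and VEINOTT, A.F., *Discrete dynamic programming with a small interest rate*, Ann. Math. Statist. 40, p. 366–370 (1969).

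[14] MINSKY, M.L., *Computation: finite and infinite machines*, Prentice-Hall, Englewood Cliffs (1967).

[15] MURTY, K.G. and KABADI, S.N., *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming 39, p. 117–129 (1987).

[16] OUAKNINE, J. and WORRELL, J., *Positivity problems for low-order linear recurrence sequences*, Proc. SODA, p. 366–379 (2014).

[17] PAZ, A., *Introduction to probabilistic automata*, Academic Press, New York (1971).

[18] SOARE, R.I., *Recursively enumerable sets and degrees*, Springer, Berlin (1987).

[19] VEINOTT, A.F., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40, p. 1635–1660 (1969).

[20] WEEDA, P.J., *Sensitive time and discount optimality in Markov renewal decision problems with instantaneous actions*, Report BW 59/76, Mathematisch Centrum, Amsterdam (1976).
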